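# Absorbing factors: A short proof of the soundness and completeness of structural independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural independence extends d-separation to arbitrary functions of finitely many independent variables. Garrabrant, Mayer, Wache, Lang, Eisenstat and Dell proved that it holds exactly when conditional independence holds in every product distribution. The difficult part is to recover a product decomposition of the conditioning event from the independence. Existing proofs do this by factoring multivariate polynomials into irreducibles, or by developing a theory of irrelevant factors. We give a short proof that needs neither. It rests on an *absorption lemma*: if two variables are conditionally independent in every product distribution, then any coordinate can be adjoined to one of them without losing this property. Once all coordinates have been adjoined, the decomposition can be read off from the uniform distribution. The argument also yields strong completeness.

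## 1 Introduction

A structural criterion for independence is useful when it finds all the independences that a model forces, and no others. For causal graphs, d-separation has this property. For factored spaces, where variables may be deterministic functions of one another, the corresponding result is the main theorem of Garrabrant et al. [1, Theorem 6.2]. It says that $X$ and $Y$ are independent given $Z$ in every product distribution if and only if their *histories* are disjoint given each value of $Z$.

The statement is elementary, but the completeness direction takes a dozen lemmas in [1]. The obstacle is that it asks for two things. On each event $C=\{Z=z\}$, the variables $X$ and $Y$ must depend on complementary sets of coordinates, and $C$ itself must be a Cartesian product over these two sets.

We obtain both at once by enlarging $X$ and $Y$ until together they contain every coordinate. Our contributions are:

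1. **The absorption lemma** (Lemma 4.6). Its conclusion has the same form as its hypothesis, so it can be iterated.
2. **A short proof of the theorem** (Theorem 4.2), for arbitrary variables and all product distributions, including those without full support. The proof is self-contained. Beyond finite probability, it uses only that finitely many nonzero real polynomials have a common non-root in every nonempty open set.
3. **Strong completeness** (Proposition 4.7), which follows from the same ingredients.

**Overview.** Section 2 compares our argument with earlier ones. Section 3 recalls the definitions and restates disjointness of histories in a convenient form. Section 4 derives the theorem, and Section 5 discusses its scope. The appendices prove all the lemmas.

## 2 Related work

We first describe the proofs of the theorem that we know of, and then the older ideas that our proof uses.

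### 2.1 Factoring characteristic polynomials

Garrabrant [2, Section 5] gave the first proof, in the language of finite factored sets. He attaches a polynomial to each event, determines its irreducible factors, and uses unique factorization to turn a polynomial identity into a statement about histories. We use the same polynomials, but only to choose one distribution, and we never factor them.

Our splices are the *chimera functions* of [2]. Lemma 3.5 repackages facts from there (Propositions 4, 14 and 20), and we claim no novelty for it.

### 2.2 Irrelevant factors

The proof in [1, Appendix C], credited there to Mayer, defines the *cohistory* of an event: the set of factors whose distribution cannot affect its conditional probability. Mayer [3] extends this approach to infinite families of general random elements.

The finite proof has two stages. The first combines a *mutual exclusion principle* with interpolation to show that no factor is relevant to both of two independent events [1, Lemmas C.7 and C.9]. The second, longer stage shows that the cohistory is the complement of the history [1, Lemma C.8]. It applies the first stage again, to an event defined by coordinates, and then examines the support of a conditional distribution.

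This is the closest work to ours. Identity (B.1) below is the computation behind the mutual exclusion principle, and our last step is also a support argument. What is new is the conclusion drawn from that identity: a coordinate can be *adjoined* to one variable while the other is kept. Iterating this replaces the whole second stage. We therefore need no cohistory, no reduction from variables to events, and no lemma on histories of joint variables.

### 2.3 Weak transitivity and generic distributions

For a binary factor, our use of (B.1) is a form of the *weak transitivity* property of binary variables [4]. Meek [5] combined weak transitivity with polynomial constraints to prove strong completeness of d-separation, and Lemma 4.5 is his genericity argument applied to factored spaces.

Absorption also has a classical counterpart in linear algebra: the rank-one matrices in a linear space of matrices of rank at most one share a column space or a row space. Westwick [6] proves related decomposition theorems for maps between tensor products. We do not rely on any of these results.

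## 3 Factored spaces

This section recalls the definitions of [1] and introduces splits, the form in which we will use structural independence.

**Definition 3.1 (Factored space).** A *factored space* is a product $\Omega=\prod_{i\in I}\Omega_i$ of finitely many nonempty finite sets. Its *background variables* are the coordinates $U_i(\omega)=\omega_i$. A distribution on $\Omega$ *factorizes* if it is a product of distributions on the factors $\Omega_i$. The set of factorizing distributions is denoted $\Delta^\otimes$.

We fix $\Omega$ throughout. An *event* is a subset of $\Omega$, and a *variable* is any function $X\colon\Omega\to\mathrm{Val}(X)$.

**Notation.** For $J\subseteq I$, let $\bar J=I\setminus J$, let $U_J(\omega)=\omega_J=(\omega_i)_{i\in J}$, and let $C_J=\{\omega_J:\omega\in C\}$ for an event $C$. The *splice* $s_J(\omega,\omega')$ is the point of $\Omega$ that agrees with $\omega$ on $J$ and with $\omega'$ on $\bar J$.

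### 3.1 History

**Definition 3.2 (Generation, History).** A set $J\subseteq I$ *generates* a variable $X$ given an event $C$ if $C=C_J\times C_{\bar J}$ and the restriction of $X$ to $C$ is a function of $U_J$. The *history* $\mathcal H(X\mid C)$ is the intersection of all sets that generate $X$ given $C$.

The set $I$ always generates $X$, so this intersection is over a nonempty family.

### 3.2 Structural independence

**Definition 3.3 (Structural independence).** Variables $X$ and $Y$ are *structurally independent given* $Z$ if $\mathcal H(X\mid C)\cap\mathcal H(Y\mid C)=\varnothing$ for every event $C=\{Z=z\}$ with $z\in\mathrm{Val}(Z)$.

Informally, disjoint histories let us assemble a point of $C$ that takes its $X$-value from one point of $C$ and its $Y$-value from another.

**Definition 3.4 (Split).** A set $J\subseteq I$ *splits* $(X,Y)$ given $C$ if for all $\omega,\omega'\in C$, the splice $\eta=s_J(\omega,\omega')$ satisfies
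$$\eta\in C,\qquad X(\eta)=X(\omega),\qquad Y(\eta)=Y(\omega').$$

**Lemma 3.5 (Disjoint histories and splits).** *The histories $\mathcal H(X\mid C)$ and $\mathcal H(Y\mid C)$ are disjoint if and only if some $J\subseteq I$ splits $(X,Y)$ given $C$.*

Appendix A checks this from the definitions.

## 4 Soundness and completeness of structural independence

We use the convention of [1] for conditional independence, under which conditioning on a null event makes every independence true.

**Definition 4.1 (Conditional independence).** For a distribution $P$ and events $A,B,C$, write $A\perp\!\!\!\perp^P B\mid C$ if
$$P(A\cap C)\,P(B\cap C)=P(A\cap B\cap C)\,P(C).$$
For variables, $X\perp\!\!\!\perp^P Y\mid C$ means that this holds for all $A=\{X=x\}$ and $B=\{Y=y\}$, and $X\perp\!\!\!\perp^P Y\mid Z$ means that it also holds for all $C=\{Z=z\}$. The symbol $\perp\!\!\!\perp^\otimes$ indicates that an independence holds for every $P\in\Delta^\otimes$.

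### 4.1 Main theorem

**Theorem 4.2 (Soundness and completeness; [1, Theorem 6.2]).** *For any variables $X,Y,Z$ on $\Omega$, the following are equivalent:*

1. *$X$ and $Y$ are structurally independent given $Z$.*
2. *$X\perp\!\!\!\perp^P Y\mid Z$ for every $P\in\Delta^\otimes$.*

We state three lemmas and then deduce the theorem. The first gives soundness.

**Lemma 4.3 (Soundness for splits).** *If some $J$ splits $(X,Y)$ given $C$, then $X\perp\!\!\!\perp^\otimes Y\mid C$.*

Its proof, in Appendix B.1, is the standard exchange of coordinates between two independent samples. For completeness, it helps to have one distribution with no accidental independences.

**Definition 4.4 (Generic distribution).** A distribution $P\in\Delta^\otimes$ is *generic* if it is strictly positive and $A\perp\!\!\!\perp^P B\mid C$ implies $A\perp\!\!\!\perp^\otimes B\mid C$ for all events $A,B,C$.

By Definition 4.1, the same implication then holds for variables.

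**Lemma 4.5 (Existence of generic distributions).** *There is a generic distribution on $\Omega$.*

The proof, in Appendix B.2, is the only place where polynomials enter. The next lemma is the heart of the argument.

**Lemma 4.6 (Absorption).** *If $X\perp\!\!\!\perp^\otimes Y\mid C$, then for every $i\in I$,*
$$(X,U_i)\perp\!\!\!\perp^\otimes Y\mid C\qquad\text{or}\qquad X\perp\!\!\!\perp^\otimes (Y,U_i)\mid C.$$

The reason is that conditioning a product distribution on $U_i$ taking one of two values leaves a product distribution, so $X$ and $Y$ stay independent. This prevents the conditional laws of $X$ and $Y$ from both varying with $U_i$. Appendix B.3 gives the proof.

**Proof of Theorem 4.2.** Both statements are conjunctions over the events $C=\{Z=z\}$. By Lemma 3.5, it suffices to show for each event $C$ that a split exists if and only if $X\perp\!\!\!\perp^\otimes Y\mid C$. One direction is Lemma 4.3.

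For the other, assume $X\perp\!\!\!\perp^\otimes Y\mid C$. Go through the indices $i\in I$ one at a time. At each step, apply Lemma 4.6 to the current pair of variables and adjoin $U_i$ to a side that accepts it. If $J$ is the set of indices adjoined on the left, we end with
$$(X,U_J)\perp\!\!\!\perp^\otimes (Y,U_{\bar J})\mid C. \tag{1}$$

We claim that $J$ is a split. Given $\omega,\omega'\in C$, let
$$A=\{X=X(\omega),\ U_J=\omega_J\},\qquad B=\{Y=Y(\omega'),\ U_{\bar J}=\omega'_{\bar J}\}.$$
Then $\omega\in A\cap C$ and $\omega'\in B\cap C$. For the uniform distribution, (1) therefore gives
$$|A\cap B\cap C|\cdot|C|=|A\cap C|\cdot|B\cap C|>0.$$
So there is a point $\eta\in A\cap B\cap C$. Its coordinates force $\eta=s_J(\omega,\omega')$, and it satisfies $\eta\in C$, $X(\eta)=X(\omega)$ and $Y(\eta)=Y(\omega')$. ∎

**Example.** Take two coins, let $C=\{00,11\}$, let $X=U_1$, and let $Y$ be constant. Although $X$ does not read the second coin, $U_2$ cannot be adjoined to $Y$, because $U_1=U_2$ on $C$. Both coins go to the left, and $J=\{1,2\}=\mathcal H(X\mid C)$. In this way, absorption accounts for the dependence that conditioning creates.

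### 4.2 Extension: Strong completeness

Give $\Delta^\otimes\subseteq\mathbb R^\Omega$ the subspace topology. The next statement contains [1, Proposition 6.6].

**Proposition 4.7 (Strong completeness).** *Every nonempty open set $S\subseteq\Delta^\otimes$ contains a distribution $P$ with the following property: for all variables $X,Y,Z$, we have $X\perp\!\!\!\perp^P Y\mid Z$ if and only if $X$ and $Y$ are structurally independent given $Z$. In particular, an independence that holds throughout $S$ is structural.*

**Proof.** The set $S$ contains a generic $P$, as shown in Appendix B.4. For this $P$, the relations $\perp\!\!\!\perp^P$ and $\perp\!\!\!\perp^\otimes$ coincide, so Theorem 4.2 applies. ∎

## 5 Discussion and conclusion

We have reduced the completeness of structural independence to one step, repeated once for each factor. The proof never has to identify the histories from the probabilities. Any split is enough, and the product structure of the conditioning event comes out of (1) together with the conditions on $X$ and $Y$.

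Finiteness is used to choose a generic distribution, to end the iteration, and to pass from positive probability to individual points. Our argument thus covers the full setting of [1], but not the measure-theoretic generalization in [3]. We do not know whether absorption also shortens that proof.

## References

[1] S. Garrabrant, M. G. Mayer, M. Wache, L. Lang, S. Eisenstat and H. Dell. Factored space models: Towards causality between levels of abstraction. arXiv:2412.02579, 2024.

[2] S. Garrabrant. Temporal inference with finite factored sets. arXiv:2109.11513, 2021.

[3] M. G. Mayer. A theory of structural independence. arXiv:2412.00847, 2024.

[4] J. Pearl. *Probabilistic Reasoning in Intelligent Systems.* Morgan Kaufmann, 1988.

[5] C. Meek. Strong completeness and faithfulness in Bayesian networks. *Uncertainty in Artificial Intelligence*, 1995. arXiv:1302.4973.

[6] R. Westwick. Transformations on tensor spaces. *Pacific Journal of Mathematics* 23(3):613–620, 1967.

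## A Proofs for Section 3

**Proof of Lemma 3.5.** First, $J$ generates $X$ given $C$ if and only if
$$s_J(\omega,\omega')\in C\quad\text{and}\quad X(s_J(\omega,\omega'))=X(\omega)\qquad\text{for all }\omega,\omega'\in C. \tag{A.1}$$
Indeed, the splices of points of $C$ form the set $C_J\times C_{\bar J}\supseteq C$, so the first condition says that $C=C_J\times C_{\bar J}$. Given this, the second says that any two points of $C$ that agree on $J$ have the same $X$-value.

Suppose $J$ splits $(X,Y)$. Then $J$ generates $X$ by (A.1). Since $s_{\bar J}(\omega',\omega)=s_J(\omega,\omega')$, the set $\bar J$ generates $Y$. Hence $\mathcal H(X\mid C)\subseteq J$ and $\mathcal H(Y\mid C)\subseteq\bar J$ are disjoint.

Conversely, suppose the histories are disjoint. We have
$$s_{J\cap K}(\omega,\omega')=s_K\big(s_J(\omega,\omega'),\omega'\big),$$
so two applications of (A.1) show that generating sets are closed under intersection. Thus each history generates its variable. Let $J=\mathcal H(X\mid C)$, let $\omega,\omega'\in C$, and let $\eta=s_J(\omega,\omega')$. By (A.1), $\eta\in C$ and $X(\eta)=X(\omega)$. The points $\eta,\omega'\in C$ agree on $\bar J\supseteq\mathcal H(Y\mid C)$, so $Y(\eta)=Y(\omega')$. ∎

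## B Proofs for Section 4

### B.1 Proof of soundness for splits

**Proof of Lemma 4.3.** Let $P\in\Delta^\otimes$. Since $J$ is a split, the map
$$(\omega,\omega')\mapsto(\eta,\eta')=\big(s_J(\omega,\omega'),\,s_J(\omega',\omega)\big)$$
is an involution of $C\times C$ with $X(\eta)=X(\omega)$ and $Y(\eta)=Y(\omega')$. It only exchanges coordinates, so $P(\eta)P(\eta')=P(\omega)P(\omega')$. It is therefore a weight-preserving bijection from the pairs with $X(\omega)=x,\ Y(\omega')=y$ to the pairs with $X(\eta)=x,\ Y(\eta)=y$. Summing the weights gives
$$P(X=x,\,C)\,P(Y=y,\,C)=P(X=x,\,Y=y,\,C)\,P(C).\qquad∎$$

### B.2 Existence of generic distributions

**Proof of Lemma 4.5.** Take variables $t=(t_{i,a})_{i\in I,\,a\in\Omega_i}$, and for events $E,A,B,C$ define the polynomials
$$w_t(E)=\sum_{\omega\in E}\prod_{i\in I}t_{i,\omega_i},\qquad D_{A,B,C}(t)=w_t(A\cap C)\,w_t(B\cap C)-w_t(A\cap B\cap C)\,w_t(C).$$
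There are finitely many triples of events. So we can choose $t$ with positive entries at which every $D_{A,B,C}$ that is not the zero polynomial is nonzero. The distribution $P_t=w_t/w_t(\Omega)$ is strictly positive and factorizes.

If $A\perp\!\!\!\perp^{P_t}B\mid C$, then $D_{A,B,C}(t)=0$, so $D_{A,B,C}$ is the zero polynomial. For any $Q\in\Delta^\otimes$, evaluating it at the numbers $Q(U_i=a)$ gives $A\perp\!\!\!\perp^Q B\mid C$. ∎

### B.3 Proof of the absorption lemma

**Proof of Lemma 4.6.** We may assume $C\neq\varnothing$. Fix a generic $P$. It suffices to prove one of the two independences for $P$.

Let $V$ be the set of values that $U_i$ takes on $C$. For nonempty $T\subseteq V$, the distribution $P(\,\cdot\mid U_i\in T)$ factorizes and gives $C$ positive probability. By hypothesis, $X$ and $Y$ are therefore independent under $P(\,\cdot\mid C,\ U_i\in T)$.

For $T=\{a\}$, this says that their joint law has the form $\mu_a(x)\nu_a(y)$, where $\mu_a$ and $\nu_a$ are the marginals. For $T=\{a,b\}$ with $a\ne b$, their joint law is the mixture
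$$\lambda\,\mu_a(x)\nu_a(y)+(1-\lambda)\,\mu_b(x)\nu_b(y)$$
for some $0<\lambda<1$. Subtracting the product of its marginals $\lambda\mu_a+(1-\lambda)\mu_b$ and $\lambda\nu_a+(1-\lambda)\nu_b$, we get
$$\lambda(1-\lambda)\,\big(\mu_a(x)-\mu_b(x)\big)\big(\nu_a(y)-\nu_b(y)\big)=0\qquad\text{for all }x,y. \tag{B.1}$$
So any two $a,b\in V$ satisfy $\mu_a=\mu_b$ or $\nu_a=\nu_b$.

It follows that all the $\mu_a$ are equal or all the $\nu_a$ are equal. Indeed, if $\mu_a\ne\mu_b$, then $\nu_a=\nu_b$, and every $\mu_c$ differs from $\mu_a$ or from $\mu_b$, which forces $\nu_c=\nu_a=\nu_b$.

If all the $\nu_a$ equal $\nu$, then for all $a\in V$ and all $x,y$,
$$P(X=x,\ U_i=a,\ Y=y\mid C)=P(U_i=a\mid C)\,\mu_a(x)\cdot\nu(y).$$
This is a function of $(x,a)$ times a function of $y$, so $(X,U_i)\perp\!\!\!\perp^P Y\mid C$. If all the $\mu_a$ are equal, the symmetric argument gives $X\perp\!\!\!\perp^P(Y,U_i)\mid C$. ∎

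### B.4 Generic distributions are dense

This remark is needed only for Proposition 4.7. The map $t\mapsto P_t$ from Appendix B.2 is continuous on the positive orthant. Its image consists of all strictly positive factorizing distributions, and these are dense in $\Delta^\otimes$, as one sees by mixing each marginal slightly with the uniform distribution. For nonempty open $S\subseteq\Delta^\otimes$, the set of positive $t$ with $P_t\in S$ is therefore nonempty and open. We can choose the point $t$ of Appendix B.2 in this set, and then $P_t\in S$ is generic.
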